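# Paired Ensemble Regression in the Plane: Exponentially Wide Gaps in the Observed Lags Can Hide the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Daskalakis and Karniadakis proved that fitting adjacent pairs of snapshots recovers the joint law of a Markov chain on compact sets, provided certain transition kernels are uniformly Lipschitz. We ask how many pairs are needed without that hypothesis when the fitted models are time-homogeneous stochastic differential equations in the plane. Suppose that two-time laws are fitted at all lags outside a sequence of gaps $(a_j,b_j)$ shrinking to zero. If $b_j\log(1/a_j)\to\infty$, we construct models with smooth gradient drift and the true noise that converge in path space, fit all these laws of Brownian motion in the limit, and have the wrong three-time law. An analogous example exists for $k$-time laws. Conversely, if $b_j\log(1/a_j)\to0$ and the gaps are sufficiently sparse, every tight sequence of models that fits these laws converges to the target. Here the target may be any non-explosive planar diffusion with locally Lipschitz drift and constant invertible noise. Thus, for sparse gaps $(\exp(-b^{-\gamma}),b)$, the critical exponent is $\gamma=1$. The convergence theorem fails without tightness and in dimension three or more.

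## Introduction

A stochastic model is usually trained on low-dimensional marginals, in the hope that the rest of its law will follow. In generative ensemble regression [1], the model is a stochastic ordinary differential equation (SODE) with a learned drift and a learned initial law. When particles can be tracked between snapshots, one fits the surface $(s,t)\mapsto\rho_{s,t}$ of two-time laws.

Theorem 1 of [1] supports this procedure. For Markov chains on compact sets, it shows that Wasserstein convergence of adjacent pairs implies convergence of the joint law. It assumes that the backward kernels of the models and the forward kernels of the target are Lipschitz with a common constant. Training does not enforce the assumption on the models. The counterexample given in [1] is a chain with finitely many atoms, so one could still hope that the assumption is unnecessary for SODEs with fixed nondegenerate noise.

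In this paper we examine that hope in the plane, allowing the models to be tested on far more than adjacent pairs.

- **Almost the entire surface can be insufficient.** Even for a Brownian target, one can fit every lag above an arbitrarily small cutoff, together with infinitely many arbitrarily wide bands of smaller lags, and still converge to the wrong process. A sparse sequence of missing intervals, slightly wider than $(e^{-1/b},b)$, is enough.
- **The exponential width is necessary for sparse gaps.** If the missing intervals are slightly narrower than $(e^{-1/b},b)$ and sufficiently sparse, tight sequences of planar models converge to the target. No uniform bound on their coefficients or kernels is needed.

Earlier results that pass from local marginals to joint laws use finite state spaces or regular density ratios [2], moduli of continuity of the kernels [3], or one-dimensional structure [4, 5]. Identifiability from exact marginals [6] is a different question, because a limit of SODEs need not be Markov. Fake Brownian motions [7, 8] reproduce one-time laws. The closest precedent for our example is due to Föllmer, Wu and Yor [9], who construct non-Brownian processes with all the $k$-time laws of Brownian motion. We start from a perturbation of their kind. The difficulty is to make it a limit of planar SODEs, and our second theorem shows that this is impossible if all two-time laws are retained.

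The closest precedent for the second theorem is the work of Yadin and Yehudayoff [10]. They assume that a walk on a planar graph converges to Brownian motion as a curve, and use its loops to control harmonic functions. We borrow this use of loops, but must obtain the loops from two-time laws alone. A related contrast between two and three dimensions is known for diffusion energies [11, 12]. Our construction also uses thin channels, as in [12], and disjoint arcs through prescribed points, as in [13].

## Problem Setup

A *path* is a continuous map on $[0,1]$. We write $\|\cdot\|$ for the supremum norm and $\mathcal C$ for the space of planar paths. A *generator* is a solution of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t$$

with any initial law. Its coefficients are locally Lipschitz and independent of time, and there is no explosion from any starting point. A *gradient generator* has $\sigma=I$ and $\mu=\nabla\varphi$ with $\varphi\in C_c^\infty$. We work in continuous time and with exact laws, so discretization and sampling errors play no role.

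Fix numbers $0<a_j\le b_j<1$ with $b_j\to0$. The intervals $(a_j,b_j)$ are the *gaps*, and

$$\Lambda=(0,1]\setminus\bigcup_j(a_j,b_j)$$

is the set of observed lags. Two processes *agree* on a finite set of times if their joint laws at those times coincide.

## Wide Gaps: A Counterexample

**Theorem 1.** *Let $X$ be planar Brownian motion with $X_0\sim\mathcal N(0,I)$, and let $k\ge2$. Suppose that*

$$b_j\log(1/a_j)\to\infty .$$

*Then there are planar gradient generators $X^n$ and a continuous process $Y$ such that:*

1. *$X^n\to Y$ in law in $\mathcal C$, and all finite-dimensional laws converge in Wasserstein-$p$ distance for every $1\le p<\infty$.*
2. *$Y$ agrees with $X$ on every set of at most $k$ times whose pairwise differences lie in $\Lambda$.*
3. *$Y$ does not agree with $X$ on a certain set of $k+1$ times, which depends only on $k$.*

The gaps may be as sparse and as close to zero as we like. In particular, we can arrange that all adjacent pairs among the $k+1$ times converge correctly while their joint law does not. The Lipschitz hypothesis of [1] therefore cannot be removed for gradient SODEs, even with the true noise and tight paths.

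The proof is in sections S1–S3. A drift can remember a particle's identity by keeping it in a private channel. Planar channels cannot cross, so particles must make detours around one another. We hide these detours inside the gaps while preserving the observed laws exactly.

## Narrow Gaps: A Convergence Theorem

**Theorem 2.** *Let $X$ be a planar generator with constant invertible $\sigma$. Suppose that*

$$b_{j+1}\log(1/a_{j+1})=o(a_j).\tag{1}$$

*Let $X^n$ be planar generators whose laws are tight in $\mathcal C$. Assume that $(X^n_s,X^n_t)\to(X_s,X_t)$ in law whenever $0\le s<t\le1$ and $t-s\in\bigcup_j[b_{j+1},a_j]$. Then $X^n\to X$ in law in $\mathcal C$.*

Taking $a_j=b_j=\delta2^{-2^j}$ shows that the lags in $(0,\delta)$ suffice, for any $\delta>0$. Consequently, a continuous planar process that has all the two-time laws of Brownian motion, but is not Brownian motion, is never a limit in $\mathcal C$ of planar generators.

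The two theorems give the following threshold. Let $a_j=g(b_j)$, where $0<g(b)\le b$.

| Behavior as $b\to0$ | Consequence for tight planar generators |
|---|---|
| $b\log(1/g(b))\to\infty$ | Every sequence $b_j\to0$ admits a counterexample. |
| $b\log(1/g(b))\to0$ | If $b_j\to0$ fast enough, the lags in $\Lambda$ determine the limit, for every target in Theorem 2. |

The proof is in sections S4–S6. Two-time laws force an unusually large increment to be realized inside, or nearly inside, the disc having its endpoints as a diameter. This constraint produces closed rings on which the model's predictions are nearly constant. The rings prevent the model from storing information in microscopic differences of position.

## Summary and Discussion

For tight planar generators and sparse gaps, we have located the gap width at which two-time laws stop determining the limit. It is $(e^{-1/b},b)$, up to factors in the exponent that tend to zero or infinity arbitrarily slowly. Section S7 shows that Theorem 2 needs both tightness and planarity.

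We do not settle the case in which $b_j\log(1/a_j)$ stays between two positive constants, or the case of narrow gaps too dense to satisfy (1). Theorem 2 gives no rate. It also uses a continuum of time pairs, so it complements the finite-snapshot theorem of [1] without containing it.

## Supplementary Information

### S1. Following Disjoint Paths

A *simple path* is an injective piecewise linear path. A *disjoint family* is a finite family of simple paths with pairwise disjoint images.

**Lemma 1.** *Let $\nu$ be a probability law on a disjoint family in $\mathbb R^d$, $d\ge2$. For every $p\ge1$ and $\varepsilon>0$, there are a gradient generator $X$ and a random path $\alpha\sim\nu$ with $\mathbb E\|X-\alpha\|^p<\varepsilon$.*

*Proof.* First fix one simple path $\alpha$ and a neighborhood of its image. We construct a potential supported there and a starting point for which $\mathbb P(\|X-\alpha\|>\varepsilon)<\varepsilon$.

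Cut $[0,1]$ into $m$ equal intervals on which $\alpha$ oscillates by less than $\varepsilon/10$. Round the corners of the curve. In each of its $m$ pieces, replace a short straight portion by a smooth oscillation of tiny amplitude and high frequency. For every large $v$, we can thereby give each piece length $v/m$, with an extra $\sqrt v$ for the first and last, while the curve remains embedded in the given neighborhood. Its arclength parametrization $\Gamma:[-\sqrt v,v+\sqrt v]\to\mathbb R^d$ satisfies, for large $v$,

$$|\Gamma(r)-\alpha(t)|<\varepsilon/2\qquad\text{whenever }|r-vt|\le\sqrt v.\tag{2}$$

Extend $\Gamma$ slightly at both ends. Near the curve, let $r(x)$ be the parameter of the nearest point and put $q(x)=|x-\Gamma(r(x))|^2/2$. These functions are smooth, with

$$\nabla r\cdot\nabla q=0,\qquad|\nabla q|^2=2q,\qquad\nabla r=\frac{\Gamma'}{1-(x-\Gamma)\cdot\Gamma''}.$$

On the curve, $|\nabla r|=1$ and $\Delta r=0$. Choose $\delta$ with $\sqrt{2\delta}<\varepsilon/2$ so small that the tube $U=\{-\sqrt v\le r\le v+\sqrt v,\ q\le\delta\}$ lies in the given neighborhood and, on $U$,

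$$|\nabla r|\le2,\qquad\big|v|\nabla r|^2+\tfrac12\Delta r-v\big|\le1 .$$

Take $\varphi=vr-Kq$ near $U$, cut it off smoothly, and start at $\Gamma(0)$. Stop at time $1$ or on reaching $\partial U$.

Itô's formula gives $|r(X_t)-vt|\le1+|M_t|$, where $M$ is a martingale with $\mathbb E\sup M_t^2\le16$. For large $v$, this bound stays below $\sqrt v$ with probability greater than $1-\varepsilon/2$, whatever $K$ is. The drift of $q(X_t)^2$ is

$$-4Kq^2+q(\Delta q+2)\le C/K,$$

where $C$ is independent of $K$. Hence $q$ reaches $\delta$ with probability at most $C/(K\delta^2)$. Taking $K$ large and using (2) proves the claim.

For a disjoint family, use disjoint neighborhoods, add the potentials, and choose the starting point according to $\nu$. All supports lie in a ball of some radius $\rho$ independent of $\varepsilon$. Outside that ball the drift vanishes, so $\|X\|\le\rho+2\|B\|$. Convergence in probability as $\varepsilon\to0$ therefore implies convergence in $L^p$. ∎

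### S2. Hiding a Detour

A path law is *Brownian on a grid* if, conditionally on the grid values, the intervening pieces are independent Brownian bridges. It is then Brownian on every finer grid. A *time change* is a nondecreasing piecewise linear surjection of $[0,1]$. A *window* is the union of two adjacent grid intervals.

**Lemma 2.** *For each $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $e$ be a $K$-Lipschitz planar path with $e(0)=e(1)=0$, and let $N\ge\exp(C(K^2+1))$ be an integer. A standard Brownian bridge $B$ can be coupled with a process $Z$, vanishing at $0$ and $1$, so that:*

1. *$Z$ is Brownian on the grid of mesh $1/N$.*
2. *On every window, $Z$ and $B$ have the same law.*
3. *With probability at least $1-\eta$, we have $\|Z-B-e\circ\psi\|\le\eta$ for some $\psi$ in a fixed finite list of time changes.*

*Proof.* Put $n=\lceil\exp(C'(K^2+1))\rceil$, where $C'=C'(\eta)$ is large, and take $C=12C'$. Then $N\ge n^6$ and $n\ge K$.

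Divide $[1/3,2/3]$ into $n$ equal intervals. Let $\psi_i$ increase linearly from $0$ to $1$ on the $i$th interval and be constant on either side. Let $h_i$ be the linear interpolant of $e\circ\psi_i$ on the grid. Then

$$|h_i|\le K,\qquad|h_i'|\le3nK,\qquad\|h_i-e\circ\psi_i\|\le3nK/N\le\eta .$$

For a window $W$, the variable $\zeta_{i,W}=\int_Wh_i'\cdot dB$ is a centered Gaussian function of the grid values. Its variance is at most $18n^2K^2/N\le18N^{-1/3}$. Let $E$ be the event that $|B|\le C_1$ on the grid and all $|\zeta_{i,W}|\le1$. The second condition fails with probability at most $2N^2e^{-N^{1/3}/36}$. Thus $\mathbb P(E)\ge1-\eta/2$ for suitable $C_1=C_1(\eta)$ and large $C'$.

Suppose that $h_i$ is not identically zero on $W=[u,v]$. Then $W\subset[1/4,3/4]$. Extend $h_i|_W$ linearly on $[0,u]$ and $[v,1]$ to a path $g$ vanishing at both ends. We have $\int|g'|^2\le8K^2+1$, and on $E$,

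$$\int_0^1g'\cdot dB=\frac{h_i(u)\cdot B_u}{u}+\zeta_{i,W}+\frac{h_i(v)\cdot B_v}{1-v}\le8KC_1+1 .$$

For every nonnegative function $F$ of the path on $W$, the Cameron–Martin formula now gives

$$\mathbb E[F(B+h_i);E]=\mathbb E[F(B+g);E]\le D\,\mathbb EF(B),\qquad D=e^{8KC_1+4K^2+2}.$$

On a given window, at most two of the $h_i$ are nonzero. Choose $I$ uniformly from $\{1,\dots,n\}$, independently of $B$. Every window marginal of the subprobability law of $B+h_I$ on $E$ is then at most $1+2D/n$ times that of $B$. For large $C'$ we have $2D/n\le\eta/2$.

Divide this subprobability law by $1+\eta/2$ and call the result $\pi$. It is Brownian on the grid, because $E$ depends only on grid values and each $h_i$ is linear between them.

For each triple of consecutive grid times, subtract the marginal of $\pi$ from the marginal of $B$. The differences are nonnegative measures of equal mass, and they agree on overlapping pairs. Glue them successively by conditional distributions, and fill the grid intervals with independent bridges. This gives a measure $\pi'$ such that $\pi+\pi'$ is a probability law satisfying assertions 1 and 2.

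Finally, set $Z=B+h_I$ when $E$ occurs and an independent coin of success probability $(1+\eta/2)^{-1}$ succeeds. Otherwise sample $Z$ from normalized $\pi'$. Then $Z\sim\pi+\pi'$, and the first case has probability at least $1-\eta$. ∎

### S3. Proof for Theorem 1

We use two elementary facts about polygonal arcs in the plane.

- **(P1)** A simple path has any prescribed number of pairwise disjoint simple approximations, arbitrarily close in norm. Take parallel copies in a thin strip.
- **(P2)** The complement of a disjoint family is connected. We can therefore add a simple path that visits finitely many prescribed distinct points of the complement at prescribed times. Draw it one piece at a time, avoiding the points to be visited later.

Call a law $Q$ on $\mathcal C$ *$\varepsilon$-planar* if some disjoint family $\mathcal A$ satisfies $Q(\operatorname{dist}(\omega,\mathcal A)<\varepsilon)\ge1-\varepsilon$. Every law is $1$-planar. A *dyadic grid* is a set $2^{-m}\mathbb Z\cap[0,1]$.

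**Lemma 3.** *Let $Q$ be $\varepsilon$-planar and Brownian on a dyadic grid $G_0$, and let $0<\varepsilon'\le\varepsilon\le1$. If $b$ is sufficiently small and $b\log(1/a)$ is sufficiently large, there is an $\varepsilon'$-planar law $Q'$ such that:*

1. *$Q'$ is Brownian on a finer dyadic grid and lies within Prokhorov distance $4\varepsilon$ of $Q$.*
2. *$Q'$ agrees with $Q$ on $G_0$, and on every finite set of times with no difference in $(a,b)$.*

*Proof.* Put $\delta=\varepsilon'/10$. Choose a compact set $\mathcal K$ with $Q(\mathcal K)>1-\delta$. Choose a dyadic grid $G\supset G_0$ on whose intervals all paths in $\mathcal K$ oscillate by less than $\delta$. Let $\mathcal K_0$ consist of the paths in $\mathcal K$ at distance less than $\varepsilon$ from the family $\mathcal A$. Take a finite $\delta$-net $\omega_1,\dots,\omega_M$ of $\mathcal K$ whose first $M_0$ members form a $\delta$-net of $\mathcal K_0$ and belong to $\mathcal K_0$.

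*Step 1: disjoint routes.* We construct a disjoint family $\beta_1,\dots,\beta_M$ with

$$|\beta_i(t)-\omega_i(t)|<\delta\quad(t\in G),\qquad\|\beta_i-\omega_i\|<3\varepsilon\quad(i\le M_0).\tag{3}$$

By (P1), there is a disjoint family $\alpha_i$, $i\le M_0$, with $\|\alpha_i-\omega_i\|<\varepsilon$. After a small rotation, the points $\alpha_i(t)$, $t\in G$, have distinct ordinates. Choose targets $z_{i,t}$ with distinct abscissas, within $\delta$ of $\omega_i(t)$ and within $\varepsilon$ of $\alpha_i(t)$.

A shear $(x,y)\mapsto(x+f(y),y)$ followed by a shear $(x,y)\mapsto(x,y+g(x))$ sends every $\alpha_i(t)$ to $z_{i,t}$. Both $f$ and $g$ can be piecewise linear and bounded by $\varepsilon$. Let $\beta_i$ be the image of $\alpha_i$ under this homeomorphism. Add the routes with $i>M_0$ by (P2).

For each interval $J=[t,t']$ of $G$, define the detour

$$e_{i,J}(u)=\beta_i\big(t+u(t'-t)\big)-(1-u)\beta_i(t)-u\beta_i(t').$$

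These finitely many paths have a common Lipschitz constant $L$, independent of $a$ and $b$. By (3), $\|e_{i,J}\|\le3\varepsilon+2\delta$ for $i\le M_0$.

*Step 2: insertion.* Choose powers of two $\tau\in(b/2,b]$ and $\tau'\in[a,2a)$, with $b$ smaller than the mesh of $G$. Draw $\omega\sim Q$. Give it as label the least $i$ such that $|\omega-\omega_i|\le\delta$ on $G$, or the label $1$ if there is no such $i$.

Condition on the values of $\omega$ on the grid of mesh $\tau$. These determine the label $i$. In the first $\tau$-subinterval of each $J$, replace the centered Brownian bridge by the rescaled process of Lemma 2. Do this independently for different $J$, with

$$e=e_{i,J}/\sqrt\tau,\qquad N=\tau/\tau',\qquad\eta=\delta/|G|.$$

The hypothesis of Lemma 2 holds as soon as

$$\log\frac b{4a}\ge C\Big(\frac{2L^2}b+1\Big).$$

This is true when $b$ is small and $b\log(1/a)$ is large. Call the resulting path $\omega'$ and its law $Q'$. This law is Brownian on the grid of mesh $\tau'$.

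*Step 3: exact agreement.* The values on the $\tau$-grid are unchanged, and different $\tau$-intervals remain conditionally independent. Consider a set of times with no difference in $(a,b)$. Those in the interior of a single $\tau$-interval differ by less than $b$, and hence by at most $a\le\tau'$. They lie in one window, so their conditional law is unchanged. This proves assertion 2.

*Step 4: approximation.* With probability at least $1-2\delta$, we have $\omega\in\mathcal K$ and all insertions succeed. On each $J=[t,t']$, the path $\omega$ is then within $3\delta$ of both $\beta_i(t)$ and $\beta_i(t')$. The definition of $e_{i,J}$ gives

$$\|\omega'-\beta_i\circ\Psi\|\le4\delta$$

for a time change $\Psi$ from a finite list. Perturb these time changes to be strictly increasing and apply (P1). This produces a disjoint family showing that $Q'$ is $\varepsilon'$-planar.

If also $\omega\in\mathcal K_0$, its label is at most $M_0$. Therefore $\|\omega'-\omega\|\le3\varepsilon+3\delta$ with probability at least $1-\varepsilon-2\delta$. This proves assertion 1. ∎

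*Proof of Theorem 1.* Let $P$ be the law of $X$. Choose $k+1$ different intervals of a dyadic grid, with midpoints $t_1,\dots,t_{k+1}$. Let $\xi_i$ be the first coordinate of $X_{t_i}$ minus the average of that coordinate at the ends of its interval. Define

$$dQ_0=\Big(1+\prod_{i=1}^{k+1}\operatorname{sign}\xi_i\Big)\,dP .$$

Any $k$ times miss the interior of one of the intervals. Reflecting the centered bridge on that interval preserves $P$ and the observed values, and reverses the product of signs. Hence $Q_0$ agrees with $P$ on every set of at most $k$ times.

The $\xi_i$ are independent of one another and of the values at the interval ends. Writing $X^{(1)}$ for the first coordinate, we obtain

$$\mathbb E_{Q_0}\prod_iX^{(1)}_{t_i}-\mathbb E_P\prod_iX^{(1)}_{t_i}=\prod_i\mathbb E|\xi_i|>0 .$$

Also, $Q_0$ is Brownian on a dyadic grid $G_0$ containing all the $t_i$.

Apply Lemma 3 repeatedly, each time using a sufficiently late gap. We obtain $2^{-n}$-planar laws $Q_n$ with summable successive Prokhorov distances. Their limit $Q_\infty$ agrees with $Q_0$ on $G_0$ and on every finite set with differences in $\Lambda$. Thus $Y\sim Q_\infty$ satisfies assertions 2 and 3.

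For $n\ge1$, condition $Q_n$ on being within $2^{-n}$ of its disjoint family, and replace the path by a nearest member. The resulting laws $\nu_n$ converge weakly to $Q_\infty$. Their one-time moments of every order are bounded uniformly in $n$ and $t$, since the one-time laws of $Q_n$ are those of $X$. Lemma 1, with $p=n$ and $\varepsilon=n^{-n}$, gives gradient generators converging in law to $Y$. The moment bounds upgrade finite-dimensional convergence to every Wasserstein distance. ∎

### S4. A Ring Lemma

Let $v_j:\mathbb R^2\to[0,1]$ be a sequence of functions. Define

$$d_j(\gamma,c)=\inf_{\tilde\gamma\in\mathcal C}\big(\|\tilde\gamma-\gamma\|+\|v_j\circ\tilde\gamma-c\|\big).$$

Call $\gamma$ a *level path with value $c$* if $d_j(\gamma,c)\to0$. It then has approximating paths on which $v_j\to c$ uniformly. The functions $d_j$ are $1$-Lipschitz, so the set of such pairs $(\gamma,c)$ is closed. Subpaths of level paths are level paths.

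Call $\gamma$ *taut* if

$$|\gamma(t)-\gamma(t')|^2\le|\gamma(1)-\gamma(0)|^2\,|t-t'|\qquad\text{for all }t,t'.$$

A taut path satisfies

$$|\gamma(t)-\gamma(0)|^2+|\gamma(t)-\gamma(1)|^2\le|\gamma(1)-\gamma(0)|^2 .$$

It therefore lies in the closed disc having its endpoints as a diameter. If it is nonconstant, it can visit a point $x$ of the boundary circle only at time

$$t=|x-\gamma(0)|^2/|\gamma(1)-\gamma(0)|^2.\tag{4}$$

Two paths *cross* if all sufficiently small perturbations of them intersect. This is an open condition, and crossing level paths have the same value. We use the following criterion.

**(C)** Two paths in a closed disc cross if their endpoints alternate on the boundary and neither passes through an endpoint of the other.

To see this, extend both radially to a larger circle. The Jordan curve theorem forces the extended paths to meet. The extensions of each avoid the other extended path, and this persists under small perturbations.

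**Lemma 4.** *Suppose that any two distinct points are joined by a taut level path. Then there are $z$, $c$ and $0<r<r'$ with the following property. For all large $j$, the annulus $r<|x-z|<r'$ contains a closed curve $C_j$ of nonzero winding number about $z$, and $v_j\to c$ uniformly on $C_j$.*

*Proof.* Call a circle *bad* if it contains a nonconstant level path.

*Case 1: uncountably many circles are bad.* Each contains a level path that traverses the graph of a continuous function over an interval with rational endpoints. Uncountably many circles give the same interval $J$. By separability of $C(J)$, we find such graphs $g_n\to g$ belonging to distinct circles. Each $g_n-g$ has at most two zeros. After shrinking $J$ and taking a subsequence, it has none.

Choose $x_1<x_0<x_2$ in the interior of $J$. Choose $\rho>0$ so that both intervals $[x_i-\rho,x_i+\rho]$, $i=1,2$, lie in that interior and avoid $x_0$. Fix $n$ with $|g_n-g|<\rho$.

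For $i=1,2$, join $(x_i,g(x_i)-\rho)$ to $(x_i,g(x_i)+\rho)$ by a taut level path. It stays in the strip $|x-x_i|\le\rho$ and passes from below both graphs to above both. Hence it crosses both, and all four paths have the same value.

Put $m=(g+g_n)/2$, extended continuously to $\mathbb R$. The homeomorphism $(x,y)\mapsto(x-x_0,y-m(x))$ places the four paths in the four open coordinate half-planes. Consecutive approximating paths meet in the four successive quadrants. They form the required closed curve around $z=(x_0,m(x_0))$.

*Case 2: at most countably many circles are bad.* Identify $\mathbb R^2$ with $\mathbb C$. Choose $\rho<1/10$ that is not the radius of a bad circle. For $\beta\in\mathbb R$, let $D_\beta$ be the closed disc with center $e^{i\beta}$ and radius $\rho$.

A *diameter* of $D_\beta$ with direction $\theta\in\mathbb R/\pi\mathbb Z$ will mean a taut level path joining $e^{i\beta}\pm\rho e^{i\theta}$. By the Arzelà–Ascoli theorem, diameters with convergent centers and directions have a subsequence converging to a diameter.

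For a diameter $\gamma$, let $N(\gamma)$ be the set of directions $\theta$ for which $\gamma$ visits at least one of $e^{i\beta}\pm\rho e^{i\theta}$. This closed set is nowhere dense. Otherwise $\gamma$ would cover a boundary arc. By (4), it would do so over an interval of times, and the circle would be bad.

*Claim.* Let $F$ be a set of diameters of $D_\beta$ whose directions are dense in some interval. Let $F'$ be a set of paths whose closure contains diameters of $D_\beta$ in all directions of some interval. Then a member of $F$ crosses a different path belonging to $F'$.

To prove the claim, we may assume that $F$ is countable. By Baire's theorem, the closure of $F'$ contains a diameter $\gamma'$ with direction outside $\bigcup_{\gamma\in F}N(\gamma)$. Choose $\gamma\in F$ with direction outside $N(\gamma')$. The two paths cross by (C). Since crossing is open, the claim follows. By compactness, any set of diameters of $D_\beta$ with somewhere dense directions can serve as $F'$.

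Now form a graph with vertices $(\beta,\gamma)$, where $\gamma$ is a diameter of $D_\beta$. Join two vertices if their paths cross and their first coordinates differ by less than $1/10$.

Fix $\beta$. By the claim, at most one component has a somewhere dense set of directions over $\beta$. Moreover, within any interval of directions, some component is somewhere dense. If not, we could choose diameters inductively, with directions dense in that interval and belonging to pairwise different components. At each step we would only need to avoid finitely many nowhere dense sets. The claim would make two of these diameters cross, a contradiction. Hence there is a unique component $\mathcal G(\beta)$ with dense directions over $\beta$.

The map $\beta\mapsto\mathcal G(\beta)$ is locally constant. Otherwise take $\beta_n\to\beta$ with $|\beta_n-\beta|<1/10$ and $\mathcal G(\beta_n)\ne\mathcal G(\beta)$. Let $F'$ consist of the diameters over $\beta_n$ in $\mathcal G(\beta_n)$, for all $n$. Its closure contains diameters of $D_\beta$ in every direction. The claim gives an edge between $\mathcal G(\beta)$ and some $\mathcal G(\beta_n)$, which is impossible.

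Thus $\mathcal G$ is constant. Translation of $\beta$ by $2\pi$ is a graph automorphism, so some finite chain joins a vertex $(0,\gamma)$ to $(2\pi,\gamma)$. All its paths have the same value. For large $j$, consecutive approximating paths intersect, and they form a closed curve in $4/5<|x|<6/5$.

On the piece belonging to a vertex over $\beta$, choose the branch of the argument within $1/4$ of $\beta$. Consecutive branches agree at the intersection points. The curve therefore winds once around the origin. ∎

### S5. Large Increments Are Nearly Taut

In this section and the next, assume the hypotheses of Theorem 2. A linear change of coordinates reduces the target to $\sigma=I$. Pass to a subsequence along which $X^n\to Y$ in law in $\mathcal C$. Then $Y$ and $X$ have the same two-time laws at lags in the *bands* $[b_{j+1},a_j]$.

By (1), $b_{j+1}/a_j\to0$ and $a_{j+1}/a_j\to0$. The symbol $h\to0$ will refer to the sequence of powers of two $h\in(a_j/4,a_j/2]$.

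**Lemma 5.** *Fix $s\in(0,1)$, $w>0$ and $\eta\in(0,1)$. Let $A(h,R)$ be the closed set of paths for which some $t,t'\in[s,s+h]$ satisfy*

$$|\omega_t-\omega_{t'}|\ge R\big(w\sqrt{|t-t'|}+\eta\sqrt h\big).$$

*There are $C$ and $\kappa>w^2/2$ such that, for every $R\ge1$,*

$$\limsup_{h\to0}\mathbb P(Y\in A(h,R))\le Ce^{-\kappa R^2}.$$

*Proof.* Fix a closed ball $K$, and let $M$ bound $|\mu|$ on its unit neighborhood. For a lag $\lambda$ in a band and $0<x\le1$,

$$\mathbb P\big(Y_t\in K,\ |Y_{t+\lambda}-Y_t|\ge x\big)\le2\exp\Big(-\frac{(x-M\lambda)_+^2}{2\lambda}\Big).\tag{5}$$

Indeed, we may replace $Y$ by $X$. Before $X$ has moved a distance $x$, its drift contributes at most $M\lambda$. Lévy's maximal inequality and $\mathbb P(|B_\lambda|\ge y)=e^{-y^2/(2\lambda)}$ then give (5). All estimates below are on the event that $Y$ stays in $K$.

Call an integer $l$ *observed* if $[2^{-l},2^{1-l}]$ lies in a single band, and let $l^+$ be the next observed integer. Write $h=2^{-m}$ and fix a large integer $L$. For small $h$, the whole interval $[2^{-L}h,2h]$ lies in one band.

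For observed $l\ge m+L$, link each $t\in s+2^{-l^+}\mathbb Z$ to the point of $s+2^{-l}\mathbb Z$ lying a distance in $[2^{-l},2^{1-l})$ to its left. Retain the links contained in $[s-h,s+h]$. There are at most $3\cdot2^{l^+-m}$ of them. Allow the increment of $Y$ along each link to have size

$$x_l=\begin{cases}R\sqrt h\,2^{-(l-m)/4},&l^+=l+1,\\[2pt]8\sqrt{2^{-l}l^+},&l^+>l+1.\end{cases}$$

In the second case, the step from $l$ to $l^+$ passes a gap $(a_i,b_i)$ with $i>j$. Then $2^{-l}<2b_i$ and $2^{2-l^+}>a_i$. By (1),

$$x_l=O\Big(\sqrt{b_i\log(1/a_i)}\Big)=o(\sqrt{a_{i-1}}).$$

Consequently,

$$\sum_lx_l\le7R\,2^{-L/4}\sqrt h+o(\sqrt h).\tag{6}$$

For small $h$, we have $2^{2-l}M\le x_l\le1$ for all these $l$. By (5), a link exceeds its allowance with probability at most $2\exp(-2^lx_l^2/16)$. The total over links of the second kind is at most $\sum6\cdot2^{l^+-m}e^{-4l^+}=o(1)$. The total over links of the first kind is at most

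$$\sum_{i\ge L}12\cdot2^i\exp(-R^22^{i/2}/16)\le e^{-(w+1)^2R^2},$$

provided $L$ is large, independently of $R\ge1$.

Also require

$$|Y_t-Y_{t'}|\le R(w+\eta/4)\sqrt{|t-t'|}$$

for all points of the coarse grid $s+2^{-L}h\mathbb Z$ in $[s-h,s+h]$. By (5), the limiting probability of a violation is at most $C_L\exp(-R^2(w+\eta/4)^2/2)$.

Suppose that all these requirements hold. Every point of $[s,s+h]$ in one of the finer grids is chained to the coarse grid, with total time shift at most $4\cdot2^{-L}h$. For large $L$ and small $h$, (6) and continuity give

$$|Y_t-Y_{t'}|\le R\big(w\sqrt{|t-t'|}+\tfrac12\eta\sqrt h\big)\qquad(t,t'\in[s,s+h]).$$

Hence $Y\notin A(h,R)$. The constants $L$ and $C_L$ do not depend on $K$. Letting $K$ increase to $\mathbb R^2$ proves the lemma with $\kappa=(w+\eta/4)^2/2$. ∎

### S6. Proof for Theorem 2

**Lemma 6.** *Let $s\in(0,1)$, and let $u_n:\mathbb R^2\to[0,1]$ be continuous. Put*

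$$O_n(\lambda)=\sup_{s\le t\le s+\lambda}|u_n(X^n_t)-u_n(X^n_s)|.$$

*Suppose that*

$$\lim_{\lambda\to0}\limsup_n\mathbb P(O_n(\lambda)>\eta)=0\qquad\text{for every }\eta>0.\tag{7}$$

*If $(X^n_s,u_n(X^n_s))\to(Y_s,U)$ in law, then $U$ is almost surely a function of $Y_s$.*

*Proof.* By Girsanov's theorem and localization, the transition laws of $X$ have densities. In particular, $Y_s$ has a density $p$.

Suppose that the conclusion fails. Then there are $c_-<c_+$, $\varepsilon>0$ and a bounded set $E$ of positive area on which the densities $p_-$ and $p_+$ of

$$\mathbb P(Y_s\in\cdot,\ U<c_-)\qquad\text{and}\qquad\mathbb P(Y_s\in\cdot,\ U>c_+)$$

are both at least $\varepsilon$.

Fix a finite set $S\subset\mathbb R^2$ and $\eta\in(0,1)$. We will find $x\in E$, $\ell>0$ and $n$ such that $v(y)=u_n(x+\ell y)$ meets the following requirements.

**(a)** For distinct $y,y'\in S$, there is a path $\gamma$ with endpoints within $2\eta$ of $y$ and $y'$, such that

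$$|\gamma(t)-\gamma(t')|\le|y-y'|\sqrt{|t-t'|}+\eta,\qquad\|v\circ\gamma-v(\gamma(0))\|\le\eta .$$

**(b)** For each $y\in S$, there are two paths starting within $\eta$ of $y$, each with endpoints more than $1/\eta$ apart. On one, $v\le c_-+\eta$. On the other, $v\ge c_+-\eta$.

Put $\ell=R\sqrt h$ and $V=\pi\ell^2\eta^2$. For each requirement we define an event

$$H_n(x)\subset\{|X^n_s-x-\ell y|<\ell\eta\}$$

and an exceptional event $N_n$ that does not depend on $x$.

For (a), $H_n(x)$ additionally requires $|X^n_{s+h}-X^n_s-\ell(y'-y)|<\ell\eta$. With $w=|y-y'|$, take

$$N_n=\{X^n\in A(h,R)\}\cup\{O_n(h)>\eta\}.$$

For (b), $H_n(x)$ additionally requires $u_n(X^n_s)<c_-$, or respectively $u_n(X^n_s)>c_+$. For a small lag $\lambda$ in a band, take

$$N_n=\{|X^n_{s+\lambda}-X^n_s|\le\ell/\eta\}\cup\{O_n(\lambda)>\eta\}.$$

In either case, any sample path in $H_n(x)\setminus N_n$ supplies the required path after rescaling. By Fubini's theorem,

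$$\int\mathbb P(H_n(x)\cap N_n)\,dx\le V\,\mathbb P(N_n).$$

For every $\theta>0$, the set of $x\in E$ at which the requirement fails therefore has area at most

$$\big|\{x\in E:\mathbb P(H_n(x))\le\theta V\}\big|+\mathbb P(N_n)/\theta.\tag{8}$$

The conditions defining $H_n(x)$ are open. Thus $\liminf_n\mathbb P(H_n(x))\ge\mathbb P(H(x))$, where $H(x)$ is the corresponding event for the limit. By Lebesgue differentiation, for almost every $x$, the ratio $\mathbb P(H(x))/V$ tends as $h\to0$ to $p_\pm(x)$ in (b). In (a), it tends to $p(x)g_R$, where

$$g_R=\mathbb P\big(|B_1-R(y'-y)|<R\eta\big)\ge c_0e^{-w^2R^2/2}\qquad(R\ge1)$$

and $c_0>0$ is independent of $R$. Here we used the two-time law at lag $h$ and the fact that the drift of $X$ is locally bounded.

Take $\theta=\varepsilon g_R/2$ in (a) and $\theta=\varepsilon/2$ in (b). The first term of (8) then vanishes when we let $n\to\infty$ and afterwards $h\to0$.

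In (a), the second term has limit superior at most $Ce^{-(\kappa-w^2/2)R^2}$, by Lemma 5 and (7). This is small for large $R$. In (b), it is small for small $\lambda$, by (7) and $\mathbb P(X_{s+\lambda}=X_s)=0$.

There are finitely many requirements. Choose $R$ and $\lambda$, then $h$, then $n$, so that their total failure area is less than $|E|$. Some $x$ satisfies them all.

Apply this construction with $\eta=1/j$ and finite sets increasing to $\mathbb Q^2$, obtaining functions $v_j$. The associated $d_j$ are $1$-Lipschitz and bounded on a separable space. We may therefore pass to a subsequence along which they converge pointwise.

For distinct rational $y,y'$, the paths in (a) are asymptotically equicontinuous. They have a limit point $\gamma$, which is taut and joins $y$ to $y'$. For some $c$, we have $\liminf_jd_j(\gamma,c)=0$. Pointwise convergence makes $\gamma$ a level path. By compactness and closedness, every pair of distinct points is joined by a taut level path.

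Lemma 4 now gives rings $C_j$ around a point $z$. Choose a rational $y$ with $|y-z|<r/2$. For large $j$, both paths in (b) start inside the inner circle of the annulus and end outside its outer circle. Both meet $C_j$. Its limiting value therefore satisfies $c\le c_-$ and $c\ge c_+$, a contradiction. ∎

*Proof of Theorem 2.* It suffices to show that the subsequential limit $Y$ has the law of $X$. Let $P^n_t$ and $P_t$ be the transition semigroups of $X^n$ and $X$. They preserve bounded continuous functions.

Fix a continuous $f:\mathbb R^2\to[0,1]$ and a nondegenerate interval $[t_0,t_1]$ in a band. Put

$$u_n=\frac1{t_1-t_0}\int_{t_0}^{t_1}P^n_tf\,dt,\qquad g_n=\frac{P^n_{t_1}f-P^n_{t_0}f}{t_1-t_0}.$$

The semigroup property gives $P^n_tu_n-u_n=\int_0^tP^n_rg_n\,dr$. Hence

$$M^n_t=u_n(X^n_t)-\int_0^tg_n(X^n_r)\,dr$$

is a continuous martingale. Both $g_n$ and $M^n$ are bounded uniformly in $n$ on $[0,1]$.

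By Helly's theorem, the nondecreasing functions $t\mapsto\mathbb E(M^n_t)^2$ converge along a subsequence to a function $m$. Doob's inequality gives

$$\limsup_n\mathbb E\sup_{s\le t\le s+\lambda}|M^n_t-M^n_s|^2\le4\big(m(s+\lambda)-m(s)\big).$$

Thus (7) holds at every continuity point $s$ of $m$.

Fix such an $s\in(0,1-t_1)$. Along a further subsequence, $(X^n,u_n(X^n_s))$ converges in law to $(Y,U)$. Lemma 6 gives $U=u(Y_s)$ for a measurable function $u$. Write

$$F_s(\omega)=\frac1{t_1-t_0}\int_{t_0}^{t_1}f(\omega_{s+t})\,dt .$$

For a bounded continuous functional $G$ of the path up to time $s$, the Markov property gives $\mathbb E[G(X^n)F_s(X^n)]=\mathbb E[G(X^n)u_n(X^n_s)]$. Passing to the limit,

$$\mathbb E[G(Y)F_s(Y)]=\mathbb E[G(Y)u(Y_s)].$$

In particular, $u(Y_s)=\mathbb E[F_s(Y)\mid Y_s]$. The two-time laws identify this conditional expectation, so

$$\mathbb E[G(Y)F_s(Y)]=\frac1{t_1-t_0}\int_{t_0}^{t_1}\mathbb E[G(Y)P_tf(Y_s)]\,dt .$$

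This holds for a dense set of $s$. By approximation from the right, it holds for every $s\in[0,1-t_1)$. Letting $t_1\downarrow t_0$ gives

$$\mathbb E\big[f(Y_{s+t})\mid Y_r,\ r\le s\big]=P_tf(Y_s)$$

whenever $t\in[b_{j+1},a_j)$ for some $j$ and $s+t<1$.

Every positive $t$ is a finite sum of such lags. Iteration therefore proves the identity for all $s+t<1$. Since $Y$ is continuous and $Y_0$ has the law of $X_0$, the two processes have the same law. ∎

### S7. The Roles of Dimension and Tightness

Let $Q_0$ be the law from section S3 with $k=2$. It has every two-time law of Brownian motion and a different three-time law.

In dimension $d\ge3$, finitely many paths can be perturbed into a disjoint family. By Lemma 1, the law $Q_0$ with $d-2$ independent Brownian coordinates added is a path-space limit of gradient generators. The analogue of Theorem 2 is therefore false, even without gaps.

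In the plane, apply Lemma 3 directly to $Q_0$, with $\varepsilon=1$, $\varepsilon'=1/n$ and a gap contained in $(0,1/n)$. On every fixed finite set of times, the resulting laws eventually agree with $Q_0$. Lemma 1 approximates them by gradient generators with Prokhorov error tending to zero. These generators fit every Brownian two-time law in the limit, but have the wrong three-time law. Thus tightness cannot be omitted from Theorem 2.
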